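# Pure Shuffled Differential Privacy with poly(log\* n) Messages via Planted Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each user sends one message, a shuffled protocol with pure differential privacy is no better than a local protocol, so it counts $n$ bits with error $\Omega(\sqrt n)$. The published pure protocols that do better use at least logarithmically many messages per user. We show that $\mathrm{poly}(\log^* n)$ messages suffice for error $(\log n)^{1/2+o(1)}$. The optimal error of the central model is attainable with $\mathrm{poly}(\log\log\log n)$ messages, and with $\mathrm{poly}(\log^* n)$ messages if users know their own indices. Our analyzer decodes planted matchings. In contrast, an analyzer that adds up a score for each message needs nearly $\sqrt{\log n}$ messages, however long they are.

## 1 Introduction

In the *shuffled model* [BEM+17, CSU+19], users randomize their data into messages, and the analyzer receives all messages in a random order. Each message has to be anonymized separately, so the number of messages per user is a principal cost. Under approximate differential privacy this cost is very small: one message per user suffices to count $n$ bits with error $O(\sqrt{\log(1/\delta)}/\varepsilon)$ [CSU+19].

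Pure differential privacy behaves differently. Balcer and Cheu [BC20] proved that every pure single-message protocol can be simulated in the local model, where counting has error $\Omega(\sqrt n)$ [BNO08]. They also examined whether their argument extends to several messages, and found counterexamples to two natural ways of extending it. Later work gave accurate pure protocols with $O(\log n)$ messages, and showed that $\Omega(\sqrt{\log n})$ *bits* per user are necessary [GGK+20, GKM23]. That bound says nothing about a few messages of logarithmic length. We therefore ask:

> *How many messages does a purely private protocol need to escape the local model?*
> *How many does it need to match the central model?*

### 1.1 Our Results

We study binary sums and measure the expected absolute error of the unnormalized sum. All bounds on the number of messages hold in the worst case, and each message of our protocols has $O(\log n)$ bits. The informal statements take $\varepsilon$ to be constant. The formal upper bounds cover $n^{-1/4}\le\varepsilon\le1$, with a number of messages polylogarithmic in $1/\varepsilon$.

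**Theorem 1.1 (Informal).** *There is an $\varepsilon$-differentially private shuffled protocol for binary sums with $O((\log^* n)^5)$ messages per user and error $(\log n)^{1/2+o(1)}$.*

Hence the collapse found in [BC20] cannot extend to $\log\log\cdots\log n$ messages, for any fixed number of logarithms. We can also reach the error $O(1/\varepsilon)$, which is optimal even in the central model.

**Theorem 1.2 (Informal).** *Error $O(1/\varepsilon)$ is achievable under $\varepsilon$-differential privacy with $(\log\log\log n)^{3+o(1)}$ messages per user. If a user's randomizer may depend on that user's index, then $O((\log^* n)^6)$ messages suffice.*

Both theorems rest on an encoding of bits, given in Section 3, with two properties. First, the number of ones can be decoded almost exactly from a typical transcript. Second, for *every* transcript, changing that number by $s$ changes the log-likelihood by at most $s\cdot\mathrm{poly}(\log^* n)+(\log n)^{1+o(1)}$. Section 4 turns this weak guarantee into pure privacy.

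Section 5 shows that a new kind of analyzer was needed.

**Theorem 1.3 (Informal).** *If a pure protocol has an analyzer that is linear in the message counts and has mean squared error at most $n^{0.99}$, then it uses $\Omega(\sqrt{\log n/\log\log n})$ messages per user, whatever their length.*

Our results are asymptotic and the constants are large. We do not reduce the total number of bits sent, and we do not settle whether a constant number of messages suffices.

### 1.2 Related Work

Table 1 compares the bounds for binary sums.

**Table 1.** Binary sums under pure differential privacy, for constant $\varepsilon$.

| Model | Error | Messages per user | Source |
|---|---|---|---|
| Shuffled | $\Theta(\sqrt n)$ | $1$ | [BC20, BNO08] |
| Shuffled | $O(1)$ | $O(\log n)$ | [GGK+20] |
| Shuffled | $O(1)$ | $O(\log n)$ in expectation | [GKM23] |
| Shuffled | $(\log n)^{1/2+o(1)}$ | $O((\log^* n)^5)$ | Theorem 4.5 |
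| Shuffled | $O(1)$ | $(\log\log\log n)^{3+o(1)}$ | Theorem 4.6 |
| Shuffled, indexed users | $O(1)$ | $O((\log^* n)^6)$ | Theorem 4.6 |

The closest works are [GGK+20] and [GKM23]. The first uses $O(\log n/\varepsilon)$ one-bit messages and has error $\tilde O(\varepsilon^{-3/2})$. Cheu and Yan [CY22] reached error $O(1/\varepsilon)$ with polynomially many messages. The protocol of [GKM23] has that error with $O(\log n/\varepsilon)$ messages in expectation, and its authors ask for the same bound in the worst case. Theorem 4.6 gives a much smaller worst-case bound, using longer messages. Bitansky, Erabelli, Garg and Ishai [BEGI25] simulate arbitrary central mechanisms by shuffling. Their security is statistical, so it yields approximate privacy.

We borrow several tools. Our decoder is analyzed by the union bound over alternating cycles used for planted matchings [MMX21, DWXY23]. The latter paper also builds long alternating cycles to show that recovery fails in dense random instances; we need a statement of this kind for every transcript. We find long paths by the depth-first search argument of [BKS12]. Section 4 uses additive sharing in the spirit of [IKOS06], zero-sum noise as in [GKMP20], and variants of the binomial noise of [CSU+19] and the Pólya noise of [BBGN20].

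## 2 Preliminaries

We write $\log$ for the binary logarithm, $\log^* x$ for the number of times it must be applied to bring $x$ to at most 1, and $(x)_s=x(x-1)\cdots(x-s+1)$. Throughout, $n$ and $N$ exceed a sufficiently large absolute constant.

**Definition 2.1 (Shuffled Model [BEM+17, CSU+19]).** A protocol for $n$ users consists of a randomizer, which maps one input to a multiset of messages, and an analyzer. Each user runs the randomizer with private coins. The *transcript* $M$ is the multiset union of the results, and the analyzer computes its output from $M$. In an *indexed* protocol, the randomizer also receives the user's index $i\in[n]$.

Protocols are not indexed unless we say so. When we run several protocols together, each message is tagged with the protocol it belongs to.

**Definition 2.2 (Pure Differential Privacy [DMNS06]).** A protocol is *$\varepsilon$-differentially private* if $\Pr[M\mid \vec x\,']\ge e^{-\varepsilon}\Pr[M\mid\vec x]$ for every transcript $M$ and all datasets $\vec x,\vec x\,'$ that differ in one user's input.

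**Definition 2.3 (Smoothness).** A nonnegative function $g$ on an interval of integers is *$(B,\Lambda)$-smooth* if $g(t')\ge e^{-B|t-t'|-\Lambda}g(t)$ for all $t,t'$ in the interval.

We use two elementary facts. The first is double counting.

**Claim 2.4 (Switching).** *Let $\Omega,\Omega'$ be finite sets with nonnegative weights $w$. Suppose that at least $F$ moves lead from each $\omega\in\Omega$ to elements of $\Omega'$. Suppose also that, for each $\omega'\in\Omega'$, the sum of $w(\omega)$ over all moves $\omega\to\omega'$ is at most $Xw(\omega')$. Then $w(\Omega)\le (X/F)\,w(\Omega')$.*

**Claim 2.5.** *If $A\ge16$ and $x_0,x_1,\ldots\ge2$ satisfy $x_{i+1}\le A\log x_i+1$, then $x_i\le A^2$ for $i\ge\log^* x_0$.*

*Proof.* If $x_i\le A^2y$ with $y\ge1$, then $x_{i+1}\le A(2\log A+\log y)+1\le A^2\max(1,\log y)$. ∎

## 3 The Power of a Few Long Messages

In this section there are $N$ *slots*. Each holds a bit and encodes it independently of the others. Let $W(M,t)$ be the probability that the union of the encodings is $M$ when exactly $t$ bits equal 1.

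**Theorem 3.1.** *For every $\beta\in[N^{-1/2},1]$ there are an encoder and a decoder with the following properties.*

*i. A slot sends $O(\log^* N)$ messages of $O(\log N)$ bits.*

*ii. For every $t$, the decoder estimates $t$ with expected absolute error at most $\beta$.*

*iii. For every $M$, the function $W(M,\cdot)$ is $(B,\Lambda)$-smooth on $[N/3,2N/3]$, where*
$$B=O\big((\log^* N)^3+\log(1/\beta)\big),\qquad \Lambda=O\big(2^{\log^* N}\log N\big).$$

Here is the idea. A slot picks an edge labeled with its bit in a bipartite graph with $K$ vertices per side, and sends the two endpoints separately. Most slots use sparse graphs and a few use dense graphs. The dense graphs are used so rarely that the decoder can still pair up the endpoints.

Now consider any explanation of any transcript. If many of its edges are disjoint, the dense graphs provide long alternating paths, along which labels can be changed. To guarantee such paths for all transcripts, we need a density parameter $D$ of about $\log(K/N)$.

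If instead many edges meet, we can explain two of them as the work of one slot. This raises the likelihood by a factor of about $K/N$, which is exponential in $D$. The gain pays for delegating the change to a second level, whose density parameter is exponentially larger. After about $\log^* N$ levels, a slot delegates so rarely that we can afford to lose its value.

### 3.1 An Encoding with Many Levels

Set
$$J=\log^*(N^2),\quad R=3^{J+2},\quad \theta_j=(4R)^{-j},\quad H=100/\theta_{J+1},\quad \Gamma=H^{J+5}/\beta .$$
Note that $H^{J+5}=2^{O(J^3)}=N^{o(1)}$. Define
$$D_{J+1}=N^2,\qquad D_j=\lceil\Gamma\log D_{j+1}\rceil\ \ (1\le j\le J),\qquad \eta_j=D_{j+1}^{-2}\ \ (0\le j\le J).$$
Then $\Gamma\le D_1\le\dots\le D_{J+1}$, and Claim 2.5 gives $D_1\le\Gamma^2$.

For $1\le j\le J+1$, the alphabet $\Sigma_j$ has two *sparse* symbols $\langle0\rangle,\langle1\rangle$, and one *dense* symbol $[v]$ for each integer $v$ with $|v|\le3^{j-1}$. The *value* $\mathrm{val}(\alpha)$ of a symbol is the integer written inside it. Alphabet sizes and absolute values are at most $R$.

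Level $j\le J$ has $K_j=ND_jD_{j+1}^{11}\le N^{25}$ left vertices and equally many right vertices. For each $\alpha\in\Sigma_j$ we fix a multigraph $G_{j,\alpha}$ on these vertices. It is a union of $\Delta_\alpha$ perfect matchings, where
$$\Delta_\alpha=\frac{d_\alpha K_j}{N},\qquad d_\alpha=\begin{cases}1/D_j&\alpha\text{ sparse},\\ D_j&\alpha\text{ dense}.\end{cases}$$
Parallel edges count as distinct. An edge inherits the value and the type (sparse or dense) of its symbol. Let $G_j$ be the multigraph containing all edges of level $j$. The matchings are chosen in Section 3.2.

> **Figure 1: The encoder and decoder.**
>
> **Encoder** (bit $b$):
>
> 1. Let $\alpha_1=[b]$ with probability $\eta_0$, and $\alpha_1=\langle b\rangle$ otherwise.
> 2. For $j=1,\dots,J$, choose one of four modes.
>    - *Silent* (probability $\eta_j$). Pick no edge. Pass on $\alpha_{j+1}=[\mathrm{val}(\alpha_j)]$.
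>    - *Fork* (probability $\eta_j$). Pick a uniform $\gamma\in\Sigma_j$, a uniform vertex, and two independent uniform edges of $G_{j,\gamma}$ at that vertex. Pass on $\alpha_{j+1}=[\mathrm{val}(\alpha_j)-2\,\mathrm{val}(\gamma)]$.
>    - *Stray* (probability $N^{-3}$). Pick a uniform pair of a left and a right vertex. Pass on $\alpha_{j+1}=\langle0\rangle$.
>    - *Plain* (otherwise). Pick a uniform edge of $G_{j,\alpha_j}$. Pass on $\alpha_{j+1}=\langle0\rangle$.
> 3. For each edge or pair picked, send its two endpoints as separate messages, tagged with level and side.
>
> **Decoder** (transcript $M$):
>
> 1. For each $j$, find a multiset of edges of $G_j$ whose endpoints are exactly the level-$j$ messages, using as few dense edges as possible. If there is none, output 0.
> 2. Output the total value of all edges found, clipped to $[0,N]$.

A slot sends at most $4J$ messages, which proves Part i. The decoder solves $J$ minimum-cost flow problems of size polynomial in $N$.

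### 3.2 The Graphs and the Decoder

For an edge $f$ of $G_{j,\alpha}$, put $\lambda_f=4/(D_j\Delta_\alpha^2)$. Let
$$\Psi_j=\sum_C|C|\prod_{f\in C}\sqrt{\lambda_f},$$
where $C$ ranges over the oriented simple cycles of $G_j$. Two parallel edges count as a cycle.

**Lemma 3.2.** *The matchings can be chosen so that the following hold for all $j\le J$, all $\alpha\in\Sigma_j$, and all sets $S,S'$ of left and right vertices respectively.*

*(a) If $|S|,|S'|\le2N$, then at most $8D_jN$ edges of $G_{j,\alpha}$ join $S$ to $S'$.*

*(b) If $\alpha$ is dense and $|S|,|S'|\ge N/H$, then at least $D_jN/(2H^2)$ edges of $G_{j,\alpha}$ join $S$ to $S'$.*

*(c) $R\sum_j\Psi_j\le\beta/2$.*

*Proof.* Choose all matchings independently and uniformly. The number of edges between $S$ and $S'$ has mean $d_\alpha|S||S'|/N$. It is a sum of independent hypergeometric variables, so the Chernoff bounds for binomials apply [Hoe63].

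It suffices to check (a) for sets of size $2N$ and (b) for sets of size $\lceil N/H\rceil$. A given pair of sets fails with probability at most $\exp(-D_jN/(8H^2))$. In either case the number of pairs is at most
$$(eK_j/N)^{4N}\le\exp(52N\log D_{j+1})\le\exp(52ND_j/\Gamma).$$
Since $D_j\ge\Gamma\ge H^5$, the probability that (a) or (b) fails anywhere is at most $2JRe^{-N}$.

An oriented cycle of length $\ell$ is specified by its vertices, in at most $K_j^\ell$ ways, and by the matching that contains each edge. A uniform matching contains $m$ given pairs with probability at most $1/(K_j)_m\le(e/K_j)^m$. The sum of $\sqrt\lambda$ over all matchings of level $j$ is at most $2R/\sqrt{D_j}$. Therefore
$$\mathbb E\,\Psi_j\le\sum_{\ell\ge2}\ell\,\big(2eR/\sqrt{D_j}\big)^\ell\le 90R^2/\Gamma .$$
So $\mathbb E[R\sum_j\Psi_j]\le\beta/4$, and (c) holds with probability at least $1/2$. ∎

We fix such matchings once and for all. The protocol uses no shared randomness.

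*Proof of Part ii.* Except with probability $(J+1)N^{-2}$, no slot is ever stray and every slot has $\alpha_{J+1}=\langle0\rangle$. The exceptional event contributes at most $(J+1)/N\le\beta/2$ to the expected error. Outside it, the values of a slot's edges sum to its bit.

Fix a level $j$, and let $X_f$ be the number of times the edge $f\in G_{j,\alpha}$ is picked in plain or fork mode. Each edge of a fork is marginally uniform in its graph. Also, $\alpha_j$ is dense with probability at most $2D_j^{-2}$. So a slot picks, in expectation, at most $4D_j^{-2}$ edges of each dense graph and at most 2 edges of each sparse graph. As $N/(K_j\Delta_\alpha)=d_\alpha/\Delta_\alpha^2$, we get $\mathbb E X_f\le\lambda_f$ in both cases.

Let $\hat X$ be the decoder's solution. Outside the exceptional event, $\hat X$ and $X$ have the same degrees. Orient the edges with $\hat X_f>X_f$ from left to right, and those with $\hat X_f<X_f$ from right to left. Then $|\hat X-X|$ is an integer circulation. Decompose it into oriented simple cycles $C$ with multiplicities $m_C$. Let $C^+$ and $C^-$ be the left-to-right and right-to-left edges of $C$.

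If $m_C>0$, then replacing $C^+$ by $C^-$ in $\hat X$ gives another feasible solution. Hence $C^-$ has at least as many dense edges as $C^+$. Dense edges have the smaller $\lambda$, so
$$\prod_{f\in C^-}\lambda_f\le\prod_{f\in C}\sqrt{\lambda_f}.\tag{1}$$
Moreover $m_C\le\prod_{f\in C^-}X_f$. The edges of $C^-$ are vertex-disjoint, so no slot picks two of them. Independence of the slots then gives $\mathbb E\prod_{f\in C^-}X_f\le\prod_{f\in C^-}\lambda_f$.

Each copy of $C$ changes the total value by at most $R|C|$. Summing over the cycles that satisfy (1), level $j$ contributes at most $R\Psi_j$ to the expected error. Lemma 3.2(c) completes the proof. ∎

### 3.3 Smoothness of Every Transcript

Fix $M$, and let $M_j$ be its level-$j$ part. Let $h$ be a histogram on $\Sigma_j$ with total $N$. Define $W_j(h)$ as the probability that levels $j,\dots,J$ produce $M_j,\dots,M_J$, given that the slots enter level $j$ with symbols whose histogram is $h$. In particular $W_{J+1}=1$. Set
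$$Z_j(h)=\frac{N!}{\prod_\alpha h_\alpha!}\,W_j(h).$$
Define
$$T_j=\tfrac13N^{30\cdot2^{J+1-j}},\qquad c_j(\alpha)=H^{J+5-j}\cdot\begin{cases}D_j^2&\alpha\text{ sparse},\\1&\alpha\text{ dense}.\end{cases}$$
Thus $T_j=3T_{j+1}^2$ and $c_j(\alpha)\le D_j^3$.

**Lemma 3.3.** *Let $1\le j\le J+1$ and $1\le s\le\sqrt N$. Let $\alpha\ne\alpha'$ be symbols of $\Sigma_j$, where $h_\alpha\ge\theta_jN$ and $\alpha'$ is dense. Obtain $h'$ from $h$ by changing $s$ copies of $\alpha$ into $\alpha'$. Then*
$$Z_j(h)\le T_j\,c_j(\alpha)^s\,Z_j(h').$$

*Proof.* We use downward induction on $j$. Note that $s\le N/H$. For $j=J+1$,
$$Z_j(h')/Z_j(h)=(h_\alpha)_s/(h'_{\alpha'})_s\ge(\theta_{J+1}/2)^s\ge H^{-s}.$$

Let $j\le J$. We use the induction hypothesis in the following form. Suppose $g'$ arises from a histogram $g$ on $\Sigma_{j+1}$ by changing $s$ copies of $\gamma$ into a dense symbol $\gamma'\neq\gamma$, and $g_\gamma\ge\theta_{j+1}N$. Cancelling the multinomial coefficients gives
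$$(g'_{\gamma'})_s\,W_{j+1}(g)\le T_{j+1}\,\big(c_{j+1}(\gamma)N\big)^s\,W_{j+1}(g').\tag{2}$$

A *configuration* $\omega$ assigns to each slot a symbol of $\Sigma_j$, a mode, and the random choices made in that mode, in such a way that the resulting messages are $M_j$. Let $p(\omega)$ be the probability of these modes and choices given the symbols. Let $g(\omega)$ be the histogram of the symbols passed on. With the weight
$$w(\omega)=p(\omega)\,W_{j+1}(g(\omega)),$$
$Z_j(h)$ is the total weight of the configurations whose symbols have histogram $h$.

We divide these configurations into three cases. In each case we apply Claim 2.4 to moves $\omega\to\omega'$ that end in configurations with histogram $h'$. We write $g=g(\omega)$ and $g'=g(\omega')$, and call a slot with symbol $\alpha$ an *$\alpha$-slot*.

**Case 1: For some $\gamma$, at least $\theta_{j+1}N$ of the $\alpha$-slots are not plain and pass on $\gamma$.**

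We treat each $\gamma$ separately. A move chooses an ordered $s$-tuple of these slots and changes their symbols to $\alpha'$, keeping their modes and choices. There are $F\ge(\theta_{j+1}N/2)^s$ moves. Outside plain mode the probability of a choice does not depend on the symbol, so $p(\omega')=p(\omega)$.

The chosen slots now pass on a common symbol $\gamma'$. If $\gamma=\langle0\rangle$, they are stray and $\gamma'=\gamma$. Otherwise $\gamma$ is dense and $\gamma'=[\mathrm{val}(\gamma)+\mathrm{val}(\alpha')-\mathrm{val}(\alpha)]$.

Given $\omega'$, a move is determined by its tuple, for which there are at most $(g'_{\gamma'})_s$ choices. If $\gamma'=\gamma$, we may take $X=N^s$. Otherwise (2) allows $X=T_{j+1}(H^{J+4-j}N)^s$. We sum over $\gamma$ and use $2/\theta_{j+1}\le H$. The weight of Case 1 is at most
$$R\,T_{j+1}\,c_j(\alpha)^s\,Z_j(h').\tag{3}$$

Outside Case 1, at least $\theta_jN-R\theta_{j+1}N\ge\theta_jN/2$ of the $\alpha$-slots are plain. Fix a maximal collection of disjoint ordered pairs of plain $\alpha$-slots whose edges share a vertex, and fix a shared vertex for each pair.

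**Case 2: The collection has at least $\theta_jN/8$ pairs.**

A move chooses an ordered $s$-tuple of these pairs, so $F\ge(\theta_jN/16)^s$. In each chosen pair:

- The first slot keeps its symbol and becomes a fork in $G_{j,\alpha}$, holding the two edges in order. It passes on $\gamma_1=[-\mathrm{val}(\alpha)]$.
- The second slot receives the symbol $\alpha'$ and becomes silent. It passes on $\gamma_2=[\mathrm{val}(\alpha')]$.

The messages do not change. A given plain choice has probability at most $1/(K_j\Delta_\alpha)$, and a given fork has probability at least $\eta_j/(2RK_j\Delta_\alpha^2)$. Hence
$$p(\omega')\ge\big(\eta_j^2K_j/(2R)\big)^s\,p(\omega).$$

We pass from $g$ to $g'$ in two steps. Changing $s$ copies of $\langle0\rangle$ into $\gamma_1$ gives a histogram $g''$, and changing $s$ more into $\gamma_2$ gives $g'$. Both steps meet the conditions of (2), because $g_{\langle0\rangle}-s\ge\theta_jN/2-s\ge\theta_{j+1}N$.

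Given $\omega'$, a move is determined by the tuple of second slots and the tuple of first slots. There are at most $(g'_{\gamma_2})_s\,(g''_{\gamma_1})_s$ choices, whether or not $\gamma_1=\gamma_2$. Applying (2) twice,
$$\frac XF\le T_{j+1}^2\left(\frac{2R}{\eta_j^2K_j}\cdot D_{j+1}^6N^2\cdot\frac{16}{\theta_jN}\right)^{s}=T_{j+1}^2\left(\frac{32R}{\theta_jD_jD_{j+1}}\right)^{s}\le T_{j+1}^2 .$$
The weight of Case 2 is therefore at most
$$T_{j+1}^2\,Z_j(h').\tag{4}$$

**Case 3: All remaining configurations.**

Now at least $\theta_jN/4\ge25N/H$ plain $\alpha$-slots have pairwise disjoint edges.

Among the vertices that occur in $M_j$, call a right vertex *heavy* if it occurs more than $H$ times. Call a left vertex *heavy* if more than $HD_j$ edges of $G_{j,\alpha}$ join it to vertices occurring in $M_j$. These notions do not depend on the configuration. Each side of $M_j$ has at most $2N$ messages. So there are at most $2N/H$ heavy right vertices and, by Lemma 3.2(a), at most $8N/H$ heavy left vertices.

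Put $m=\lceil N/H\rceil$. Fix a set $I$ of $3m$ plain $\alpha$-slots whose edges $(a_i,b_i)$ are pairwise disjoint and have no heavy endpoint. Form a directed multigraph on $I$, with an arc $i\to i'$ for each edge of $G_{j,\alpha'}$ that joins $b_i$ to $a_{i'}$. By Lemma 3.2(b), at least $D_jN/(2H^2)$ arcs lead from any $m$-subset of $I$ to any disjoint $m$-subset.

We first count paths in this multigraph. Keep each arc independently with probability $q=H^2/D_j$. With probability at least $1-3^{3m}e^{-N/2}\ge1/2$, an arc survives from every $m$-subset to every disjoint $m$-subset. Suppose this happens, and run depth-first search on the surviving arcs until the numbers of finished and unvisited vertices are equal. No surviving arc leads from a finished vertex to an unvisited one, so both numbers are below $m$. The stack is then a directed path on more than $m\ge s$ vertices.

Thus the expected number of surviving directed paths on $s$ distinct vertices is at least $1/2$. Each such path survives with probability $q^{s-1}$. The number of such paths in the full multigraph is therefore
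$$F\ge\tfrac12\,(D_j/H^2)^{s-1}.$$

Each path $i_1\to\dots\to i_s$ defines a move. All $s$ slots receive the symbol $\alpha'$. For $\ell<s$, slot $i_\ell$ stays plain and takes the edge $(a_{i_{\ell+1}},b_{i_\ell})$ given by its outgoing arc. Slot $i_s$ becomes stray with the pair $(a_{i_1},b_{i_s})$. Neither the messages nor the symbols passed on change, so
$$w(\omega)\le N^3K_j^2\,(\Delta_{\alpha'}/\Delta_\alpha)^{s}\,w(\omega').$$

We next count the moves that end at a given $\omega'$. There are at most $N$ choices for $i_s$, and this choice reveals $a_{i_1}$. Given $a_{i_\ell}$, there are at most $HD_j$ choices for the old edge of slot $i_\ell$, which reveals $b_{i_\ell}$. For $\ell<s$, slot $i_\ell$ still holds $b_{i_\ell}$ in $\omega'$, so there are at most $H$ choices for that slot. Its new edge reveals $a_{i_{\ell+1}}$. Hence at most $N(H^2D_j)^s$ moves end at $\omega'$.

It follows that $X/F\le2N^4K_j^2D_j\,(H^4\Delta_{\alpha'}/\Delta_\alpha)^s$. The weight of Case 3 is at most
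$$2N^{56}\,c_j(\alpha)^s\,Z_j(h').\tag{5}$$

Each of (3), (4) and (5) is at most $T_{j+1}^2c_j(\alpha)^sZ_j(h')$. Since $T_j=3T_{j+1}^2$, the lemma follows. ∎

*Proof of Part iii.* Summing over all bit strings with $t$ ones,
$$\binom Nt W(M,t)=\sum_h\eta_0^{\,h_{[0]}+h_{[1]}}(1-\eta_0)^{\,h_{\langle0\rangle}+h_{\langle1\rangle}}\,Z_1(h),$$
where $h$ ranges over the histograms on these four symbols with $h_{[1]}+h_{\langle1\rangle}=t$.

Let $t$ and $t'=t-s$ lie in $[N/3,2N/3]$, with $1\le s\le\sqrt N$. In each $h$, one of the two symbols of value 1 occurs at least $N/6\ge\theta_1N$ times. Change $s$ of its copies into $[0]$. This map on histograms is at most two-to-one, and it multiplies the coefficient of $Z_1$ by at least $\eta_0^s=D_1^{-2s}$. Also $\binom N{t'}\le2^s\binom Nt$. Lemma 3.3 now gives
$$W(M,t)\le2T_1\,(2D_1^5)^s\,W(M,t').$$
The same bound holds for $t'=t+s$, by changing symbols of value 0 into $[1]$.

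For general $t,t'$, chain this bound in steps of length $\lfloor\sqrt N\rfloor$, which exceeds $\ln(2T_1)$. We obtain smoothness with $B=1+\ln(2D_1^5)=O(\log\Gamma)$ and $\Lambda=\ln(2T_1)$. ∎

## 4 From Smoothness to Pure Differential Privacy

Theorem 3.1 falls short of $\varepsilon$-differential privacy in two ways: $B$ is larger than $\varepsilon$, and $\Lambda$ is not zero. We repair the first defect by splitting inputs into random digits, and the second by adding noise.

### 4.1 Smooth Counters

**Definition 4.1.** A *$(B,\Lambda,\beta)$-counter of range $k$* is a protocol in which user $i$ holds an integer $v_i\in[-k,k]$, with two properties. First, the probability of each transcript depends only on $t=\sum_iv_i$, and is a $(B,\Lambda)$-smooth function of $t\in[-kn,kn]$. Second, the analyzer estimates $t$ with expected absolute error at most $\beta$.

**Lemma 4.2.** *Let $\log^* n\le k\le n$ and $(\log n)^{-2}\le\beta\le1$. The following counters of range $k$ exist, each with $O(k\log^* n)$ messages of $O(\log n)$ bits per user.*

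*i. A $(B,\Lambda,\beta)$-counter with $B=O((\log^* n)^3+\log(1/\beta))$ and $\Lambda=O(2^{\log^* n}\log n)$.*

*ii. An indexed $(B,\Lambda,\beta)$-counter with $B=O((\log^* n)^4+\log^* n\cdot\log(1/\beta))$ and $\Lambda=2^{O(\log^* n)}\log^2(2/\beta)$.*

*Proof.* For Part i, user $i$ fills $6k$ slots with bits, exactly $3k+v_i$ of which are ones. We apply Theorem 3.1 with $N=6kn$. The number of ones always lies in $[N/3,2N/3]$. Part ii is proved in Appendix A. ∎

The next claim says that a smooth likelihood cannot push a binomial variable close to the ends of its range.

**Claim 4.3.** *Let $g$ be $(B,\Lambda)$-smooth on $\{0,\dots,m\}$. Let $\Phi\ge B+3$, and let $S\le me^{-\Phi}$ be a positive integer. The terms with $\min(z,m-z)\le2me^{-\Phi}$ make up at most a $2e^{\Lambda-S}$ fraction of $\sum_z\binom mzg(z)$.*

*Proof.* Move such a $z$ by $S$ steps toward $m/2$. Each step multiplies the binomial coefficient by at least $e^\Phi/3-1\ge e^{B+1}$. So the term grows by a factor of at least $e^{S-\Lambda}$. The shift is injective at each of the two ends. ∎

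### 4.2 Random Digits

Let $n^{-1/4}\le\varepsilon\le1$ and $\varepsilon_0=\varepsilon/1000$. Take counters from Lemma 4.2, and a power of two $Q=2^L$, such that
$$\log^* n\le B\le\sqrt{\log n},\qquad\Lambda\le\log^2n,\qquad B/\varepsilon_0\le Q\le n^{0.3}.\tag{6}$$
The first inequality can always be arranged by increasing $B$. Set
$$\Phi=\lceil3B\rceil+3,\qquad r=\lceil\log(L/\varepsilon)\rceil+10,\qquad k=(2\Phi+1)r+5 .$$

Let $\nu$ be the distribution of a sum of independent Bernoulli variables, with $r$ variables of log-odds $i$ for each integer $i\in[-\Phi,\Phi]$. One of them is a fair coin, so both parities have probability $1/2$. For $|\tau|\le\Phi$,
$$\frac{|\mathbb E_{u\sim\nu}(-1)^ue^{\tau u}|}{\mathbb E_{u\sim\nu}e^{\tau u}}=\prod_{i=-\Phi}^{\Phi}\Big|\tanh\frac{\tau+i}2\Big|^r\le4^{-r},$$
because some $i$ has $|\tau+i|\le1/2$. Consequently,
$$\mathbb E_\nu[e^{\tau u}\mid\text{parity of }u]=(1\pm4^{-r})\,\mathbb E_\nu e^{\tau u}.\tag{7}$$

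Let $e_0,\dots,e_L$ be the standard basis of $\mathbb Z^{L+1}$, and put $a_c=2e_c-e_{c+1}$ for $0\le c<L$.

> **Figure 2: The digit protocol.**
>
> **Randomizer** (integer $y\in[-4Q,4Q]$):
>
> 1. Set $y^{(0)}=y$. For $c=0,\dots,L-1$, draw $u_c$ from $\nu$ conditioned on $u_c\equiv y^{(c)}\pmod 2$, and set $y^{(c+1)}=(y^{(c)}-u_c)/2$.
> 2. Let $U=(u_0,\dots,u_{L-1},y^{(L)})$. Let $V=U+\sum_{c<L}z_ca_c$, where the $z_c$ are independent uniform bits.
> 3. For $c=0,\dots,L$, submit $V_c$ to the $c$-th of $L+1$ independent counters of range $k$.
>
> **Analyzer:** Output $\sum_c2^c\hat t_c$, where $\hat t_c$ is the estimate of the $c$-th counter.

We have $\sum_c2^cV_c=y$ and $|V_c|\le k$. So the analyzer estimates $\sum_iy_i$ with expected error at most $2Q\beta$. Since $r=O(L)$, each user sends $O(BL^2\log^* n)$ messages.

Fix a transcript, and let $\mathcal L(\vec y)$ be its probability on inputs $\vec y$. Put
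$$\Lambda_*=(L+1)(\Lambda+2Bk),$$
and note that $\Lambda_*\ge2\ln(100/\varepsilon)$.

**Lemma 4.4.** *The digit protocol has the following properties.*

*i. If $\vec y,\vec y\,'\in[-4Q,4Q]^n$ have the same sum and differ in at most two coordinates, then $\mathcal L(\vec y\,')\ge e^{-\varepsilon_0}\mathcal L(\vec y)$.*

*ii. If $\vec y,\vec y\,'\in[-Q,Q]^n$, then $\mathcal L(\vec y\,')\ge\exp(-2\varepsilon_0\|\vec y-\vec y\,'\|_1-\Lambda_*)\,\mathcal L(\vec y)$.*

In both parts we write $\mathcal L(\vec y)=\mathbb E\,\mathcal W(\sum_iV^i)$. Here $V^i$ is the vector of user $i$, and $\mathcal W$ is a product of $L+1$ functions, one per coordinate, each of which is $(B,\Lambda)$-smooth.

*Proof of Part i.* Say the two coordinates are 1 and 2, and let $\sigma=y_1+y_2=y_1'+y_2'$. Condition on the vectors $U^3,\dots,U^n$. By construction $U=ye_0-\sum_{c<L}y^{(c+1)}a_c$. Hence
$$U^1+U^2=\sigma e_0+\sum_{c<L}w_ca_c$$
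for a random $w\in\mathbb Z^L$ with $\|w\|_\infty\le2(4Q+k)=O(n^{0.3})$.

Let $\pi$ be the probability mass function of $L$ independent $\mathrm{Bin}(n,1/2)$ variables. The conditional probability of the transcript is
$$\sum_{z\in\mathbb Z^L}f(z)\,\mathbb E_w\,\pi(z-w),\qquad f(z)=\mathcal W\Big(\sum_{i\ge3}U^i+\sigma e_0+\sum_cz_ca_c\Big),\tag{8}$$
where $\mathcal W$ is taken to be zero outside its domain. Only the distribution of $w$ differs between $\vec y$ and $\vec y\,'$.

Call $z$ *central* if every $z_c$ lies in $(0,n)$ and $\varphi_c=\ln(z_c/(n-z_c))$ lies in $[-\Phi,\Phi]$. Note that $e^\Phi=n^{o(1)}$.

Fix $w$. If $z$ is not central and $\pi(z-w)>0$, then some coordinate of $z-w$ is within $2ne^{-\Phi}$ of $0$ or $n$. Along each coordinate of $z-w\in\{0,\dots,n\}^L$, the function $f$ is $(3B,2\Lambda)$-smooth. By Claim 4.3 with $S=\lceil\sqrt n\rceil$, the noncentral terms make up at most a $2Le^{2\Lambda-\sqrt n}\le1/n$ fraction of the sum for this $w$. The same then holds for (8).

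Now let $z$ be central. Expanding the ratios of binomial coefficients gives
$$\ln\frac{\pi(z-w)}{\pi(z)}=\langle\varphi,w\rangle\pm O\big(Le^{\Phi}\|w\|_\infty^2/n\big)=\langle\varphi,w\rangle\pm n^{-1/3}.$$
Define $\tau_L=0$ and $\tau_c=(\varphi_c+\tau_{c+1})/2$. Then $|\tau_c|\le\Phi$ and $\langle\tau,a_c\rangle=\varphi_c$, so
$$\langle\varphi,w\rangle=\langle\tau,U^1\rangle+\langle\tau,U^2\rangle-\tau_0\sigma .$$
We apply (7) to the digits $u_{L-1},\dots,u_0$ of each of the two users in turn. This yields
$$\mathbb E_w\,\pi(z-w)=e^{\pm n^{-1/3}}(1\pm4^{-r})^{2L}\cdot\pi(z)\,e^{-\tau_0\sigma}\prod_{c<L}\big(\mathbb E_\nu e^{\tau_cu}\big)^2 .$$
Apart from the two error factors, the right side is the same for $\vec y$ and $\vec y\,'$. So the two values of (8) agree up to a factor $\exp(2n^{-1/3}+5L4^{-r}+2/n)\le e^{\varepsilon_0}$. ∎

*Proof of Part ii.* Suppose the vectors differ in $d\ge1$ coordinates. Write $\sum_i(y_i'-y_i)=mQ+\rho$ with integers $|\rho|<Q$ and $|m|\le\|\vec y-\vec y\,'\|_1/Q\le2d$.

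Form $\vec y\,''\in[-4Q,4Q]^n$ from $\vec y$ as follows. Spread $mQ$ over these $d$ coordinates, in multiples of $Q$ that have the same sign and absolute value at most $2Q$. Then add $\rho$ to one of these coordinates.

Adding $Q$ to an input leaves the distribution of $u_0,\dots,u_{L-1}$ unchanged and raises $V_L$ by one. The vector of the user who receives $\rho$ changes by at most $2k(L+1)$ in $\ell_1$ norm. Coupling the two executions in this way gives
$$\mathcal L(\vec y\,'')\ge e^{-B|m|-\Lambda_*}\mathcal L(\vec y).$$

The vectors $\vec y\,''$ and $\vec y\,'$ have the same sum. We can pass from one to the other by at most $d$ transfers between two coordinates, each of which stays in $[-4Q,4Q]^n$ and brings a coordinate to its final value. By Part i, $\mathcal L(\vec y\,')\ge e^{-\varepsilon_0d}\mathcal L(\vec y\,'')$. The claim follows from $B/Q\le\varepsilon_0$ and $d\le\|\vec y-\vec y\,'\|_1$. ∎

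In the next two subsections we choose a parameter $\kappa\le\log^2n$, set $\beta=1/\kappa$, and let $Q$ be the least power of two with $Q\ge\kappa/\varepsilon$. The counters then contribute at most $2Q\beta\le4/\varepsilon$ to the expected error. Each choice will satisfy $\kappa\ge1000B$, and (6) will hold. The letter $C$ denotes a sufficiently large constant.

### 4.3 A Protocol with poly(log\* n) Messages

**Theorem 4.5 (Formalization of Theorem 1.1).** *For every $\varepsilon\in[n^{-1/4},1]$ there is a shuffled protocol for binary sums with the following properties.*

*i. It is $\varepsilon$-differentially private.*

*ii. Its expected absolute error is at most $2^{O(\log^* n)}\sqrt{\log n\cdot\log(2/\varepsilon)}\,/\varepsilon$.*

*iii. Each user sends $O((\log^* n)^5\log^2(2/\varepsilon))$ messages of $O(\log n)$ bits.*

Use the counters of Lemma 4.2(i) with $\kappa=C(\log^* n)^3$. Let $\mu=\lceil1000\Lambda_*/\varepsilon^2\rceil$, which is at most $n/2$. User $i$ draws $\xi_i\sim\mathrm{Ber}(\mu/n)$ and runs the digit protocol on $x_i+\xi_i$. The analyzer subtracts $\mu$ from its estimate.

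*Proof of Part i.* Fix a transcript and neighboring datasets $\vec x,\vec x\,'$. Let $b$ be the mass function of $\mathrm{Bin}(n,\mu/n)$. Let $h(t)$ be the average of $\mathcal L(\vec x+\vec\xi)$ over $\vec\xi\in\{0,1\}^n$ with sum $t$, and define $h'$ in the same way for $\vec x\,'$. The two probabilities of the transcript are $\sum_tb(t)h(t)$ and $\sum_tb(t)h'(t)$.

Couple uniform subsets of different sizes so that they are nested. Lemma 4.4 then shows that $h$ is $(2\varepsilon_0,\Lambda_*)$-smooth. It also shows that $h'(t')\ge e^{-\varepsilon_0}h(t)$ whenever $t'=t+\sum_i(x_i-x_i')$ lies in $[0,n]$.

By smoothness and Jensen's inequality,
$$\sum_tb(t)h(t)\ge h(\mu)\exp(-\Lambda_*-2\varepsilon_0\sqrt\mu).$$
For $0\le\lambda\le1$ we have $\mathbb E_be^{\lambda|t-\mu|}\le2e^{\lambda^2\mu}$. Taking $\lambda=\varepsilon/16$,
$$\sum_{|t-\mu|>\varepsilon\mu/8}b(t)h(t)\le2h(\mu)\exp\!\Big(\Lambda_*+\lambda^2\mu-(\lambda-2\varepsilon_0)\frac{\varepsilon\mu}8\Big)\le2h(\mu)\,e^{\Lambda_*-\varepsilon^2\mu/300}.$$
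So these values of $t$ make up at most a $2e^{-\Lambda_*}\le\varepsilon/10$ fraction of the total. For all other $t$,
$$\frac{b(t\pm1)}{b(t)}\ge\frac{1-\varepsilon/8}{1+\varepsilon/8+1/\mu}\ge e^{-\varepsilon/2}.$$
Therefore
$$\sum_tb(t)h'(t)\ge e^{-\varepsilon/2-\varepsilon_0}(1-\varepsilon/10)\sum_tb(t)h(t)\ge e^{-\varepsilon}\sum_tb(t)h(t).\qquad∎$$

*Proof of Parts ii–iii.* Here $B=O((\log^* n)^3)$ and $L=O(\log(2\log^* n/\varepsilon))$. It follows that $\Lambda_*=2^{O(\log^* n)}\log n\cdot\log(2/\varepsilon)$. The expected error is at most $\sqrt\mu+4/\varepsilon$, and the number of messages is $O(BL^2\log^* n)$. ∎

### 4.4 Optimal Error

**Theorem 4.6 (Formalization of Theorem 1.2).** *For every $\varepsilon\in[n^{-1/4},1]$, binary sums can be computed with $\varepsilon$-differential privacy, expected absolute error $O(1/\varepsilon)$, and messages of $O(\log n)$ bits, by each of the following.*

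*i. A shuffled protocol with $O\big(\log^* n\cdot(\log\log\log n+\log(1/\varepsilon))^3\big)$ messages per user.*

*ii. An indexed shuffled protocol with $O((\log^* n)^6\log^3(2/\varepsilon))$ messages per user.*

*Proof.* **Parameters.** For Part i, use Lemma 4.2(i) with $\kappa=C(\log\log n+\log(1/\varepsilon))$. Then $L=O(\log\log\log n+\log(1/\varepsilon))$, $B=O(L)$ and $\Lambda_*=(\log n)^{O(1)}$.

For Part ii, use Lemma 4.2(ii) with $\kappa=C((\log^* n)^4+\log(1/\varepsilon))$. Then $L=O(\log(2\log^* n/\varepsilon))$, $B=O((\log^* n)^4L)$ and $\Lambda_*=2^{O(\log^* n)}L^{O(1)}$.

In both cases $O(BL^2\log^* n)$ is within the stated bound on messages. The quantities $B$ and $\Lambda_*$ depend only polylogarithmically on $\kappa$. So a large $C$ ensures $\kappa\ge1000B$ and
$$\kappa\ge100\ln(100\Lambda_*/\varepsilon).\tag{9}$$

**The noise.** Put $a=\varepsilon/4$ and $P=Q/4$. Let $c(v)$ be the coefficient of $z^v$ in $(1-z)^{-1/n}$. Then $c(0)=1$ and $(v+1)c(v+1)=(v+1/n)c(v)$. Hence $1/(nv)\le c(v)\le1/n$ for $v\ge1$. Define
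$$q(v)=c(v)\exp\big(-av-a\max(0,v-P)\big),\qquad0\le v\le2P .$$
User $i$ draws $\xi_i$ and $\zeta_i$ independently, each with probabilities proportional to $q$. The user then runs the digit protocol on $x_i+\xi_i-\zeta_i\in[-Q,Q]$.

**Accuracy.** Write $q(\vec\xi)=\prod_iq(\xi_i)$ and $|\vec\xi|=\sum_i\xi_i$. All coefficients of $(1-z)^{-1}$ equal 1, so
$$\sum_{|\vec\xi|=t}q(\vec\xi)\le e^{-at},\quad\text{with equality for }t\le P.\tag{10}$$
Since $aP\ge1$, the total weight is at least $1/(2a)$. Thus $\Pr[|\vec\xi|=t]\le2ae^{-at}$, and the same holds for $\vec\zeta$. The expected error is $O(1/\varepsilon)$.

**Privacy.** Fix a transcript, and suppose that $\vec x\,'$ arises from $\vec x$ by changing a 1 to a 0. The opposite case follows by exchanging the roles of $\vec\xi$ and $\vec\zeta$. Condition on $\vec\zeta$, and put
$$h(\vec\xi)=\mathcal L(\vec x+\vec\xi-\vec\zeta),\qquad h'(\vec\xi)=\mathcal L(\vec x\,'+\vec\xi-\vec\zeta).$$
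We must compare $Y=\sum q(\vec\xi)h(\vec\xi)$ with $Y'=\sum q(\vec\xi)h'(\vec\xi)$. Call $\vec\xi$ *saturated* if one of its coordinates equals $2P$. We first show that saturated vectors contribute little to $Y$.

Let $t_0=4\Lambda_*/a$, which is at most $n/2$. We have $Y\ge h(\vec0)$. By (10) and Lemma 4.4(ii), the vectors with $|\vec\xi|>t_0$ contribute at most
$$Ye^{\Lambda_*}\sum_{t>t_0}e^{-at/2}\le(4/a)e^{-\Lambda_*}Y\le\varepsilon Y/10 .$$

For a saturated vector with $|\vec\xi|\le t_0$, a move takes the first coordinate equal to $2P$ and any coordinate equal to 0, and sets both to $P$. There are at least $n/2$ moves. Each multiplies $q$ by $q(P)^2/q(2P)\ge e^{aP}/(nP^2)$, and multiplies $h$ by at least $e^{-\varepsilon_0}$. At most $(t_0/P)^2$ moves end at any one vector. By Claim 2.4, these vectors contribute at most $2t_0^2e^{\varepsilon_0-aP}Y$. This is at most $\varepsilon Y/10$, by (9) and $aP\ge\kappa/16$.

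So unsaturated vectors contribute at least $(1-\varepsilon/5)Y$. Let $\vec\xi$ be unsaturated, and let $\vec\xi^{\,+i}$ be the result of adding 1 to its $i$-th coordinate. Then
$$(\xi_i+1)\,q(\vec\xi^{\,+i})\ge e^{-2a}(\xi_i+1/n)\,q(\vec\xi),\qquad h'(\vec\xi^{\,+i})\ge e^{-\varepsilon_0}h(\vec\xi).$$
Divide the term of $Y'$ at each nonzero vector among its coordinates, in proportion to their sizes. This gives
$$Y'\ge\sum_{\vec\xi\text{ unsaturated}}\ \sum_i\frac{\xi_i+1}{|\vec\xi|+1}\,q(\vec\xi^{\,+i})\,h'(\vec\xi^{\,+i})\ge e^{-2a-\varepsilon_0}\sum_{\vec\xi\text{ unsaturated}}q(\vec\xi)h(\vec\xi),$$
where we used $\sum_i(\xi_i+1/n)=|\vec\xi|+1$. Hence $Y'\ge e^{-\varepsilon/2-\varepsilon_0}(1-\varepsilon/5)Y\ge e^{-\varepsilon}Y$. ∎

As in [BC20], a protocol for binary sums gives one for histograms: run it on each of $d$ bins with privacy parameter $\varepsilon/2$. The result is $\varepsilon$-differentially private, uses $d$ times as many messages, and has the same expected error per bin up to a constant factor.

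## 5 Roadblocks to Simpler Protocols

The analyzers of [GGK+20] and [GKM23] are *linear*: they output $c+\sum_{y\in M}f(y)$ for a constant $c$ and a real function $f$. Long messages are of little use to such analyzers. We deduce this from the following result.

**Lemma 5.1 ([GGK+20], Section 4).** *Suppose an $\varepsilon$-differentially private shuffled protocol has a randomizer that sends $m$ messages from an alphabet of size $A\ge2$. Then the multisets it sends on inputs 0 and 1 have total variation distance at most $1-2^{-O_\varepsilon(m^2\log A)}$.*

**Theorem 5.2 (Formalization of Theorem 1.3).** *Suppose an $\varepsilon$-differentially private shuffled protocol for binary sums has a linear analyzer, mean squared error at most $n^{0.99}$ on every dataset, and at most $m$ messages per user. Then $m=\Omega_\varepsilon(\sqrt{\log n/\log\log n})$.*

*Proof.* Let $X_b$ be $c/n$ plus the sum of $f$ over the messages of one user with input $b$. Accuracy on the dataset $(b,\dots,b)$ gives $\mathrm{Var}(X_b)\le n^{-0.01}$ and $|\mathbb EX_b-b|\le n^{-1/2}$. By Chebyshev's inequality, $|X_b-b|\le1/4$ except with probability $O(n^{-0.01})$.

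Replace each message $y$ by $f(y)$, rounded to the nearest multiple of $1/(5m)$ and reduced modulo 2. Pad with a dummy symbol so that each user sends exactly $m$ messages. The new transcript is a function of the old one, so privacy is preserved. The new alphabet has size $10m+1$.

One user's new messages determine $X_b$ modulo 2 to within $1/10$. They therefore determine $b$ except with probability $O(n^{-0.01})$. Lemma 5.1 gives $m^2\log(10m+1)=\Omega_\varepsilon(\log n)$. ∎

For general analyzers and constant $\varepsilon$, the number of messages needed for polylogarithmic error is now known to lie between 2 and $O((\log^* n)^5)$. We leave open whether it is bounded. We also leave open whether Theorem 4.6(ii) holds without indices.

## Appendix A: Smoother Counters via Small Groups

A small instance of Theorem 3.1 has a small $\Lambda$. With indices, we can appoint a small group of users to absorb small changes in the sum.

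*Proof of Lemma 4.2, Part ii.* Let $\ell=\log^* n$ and $\beta'=\beta/(\ell+1)$. Choose $B=O(\ell^3+\log(1/\beta))$ so that $B\ge\ln(1/\beta')$, and so that $B$ bounds the slope in Theorem 3.1 with error $\beta'$ for all admissible $N\le12n^2$. Start from the construction of Part i, with range $k+\ell$ and error $\beta'$. We apply the following step $\ell$ times.

Suppose we have a $(B_1,\Lambda_1,\beta_1)$-counter with $\Lambda_1\ge2$. Let $\Phi=B_1+B+3$ and $m=\lceil Ce^{2\Phi}\Lambda_1^2\rceil$. Each of the users $1,\dots,m$ draws a uniform bit $z_i$ and submits $v_i-z_i$ to the given counter. That user also encodes the three bits $z_i,0,1$ in a new instance of Theorem 3.1, with $N=3m$ and error $\beta'\ge N^{-1/2}$. All other users submit $v_i$ to the given counter. The analyzer adds the two estimates and subtracts $m$.

The range shrinks by one, the error grows by at most $\beta'$, and each user sends $O(\ell)$ more messages. The probability of a transcript is
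$$W'(t)=\sum_{z=0}^m2^{-m}\binom mz\,W(t-z)\,g(z).$$
Here $W$ is $(B_1,\Lambda_1)$-smooth, and $g$ is $(B,\Lambda_2)$-smooth with $\Lambda_2=O(2^{\log^* m}\log m)\le\sqrt m$. We claim that $W'$ is $(B_1+2B+3,\ \Lambda_2+1)$-smooth.

If $|s|\ge\Lambda_1$, comparing the sums term by term gives $W'(t+s)\ge e^{-(B_1+1)|s|}W'(t)$.

Suppose $|s|<\Lambda_1$. Apply Claim 4.3 to $z\mapsto W(t-z)g(z)$, with $S=\lfloor me^{-\Phi}\rfloor\ge\Lambda_1+\Lambda_2+2$. At least half of $W'(t)$ comes from terms with $\min(z,m-z)>2me^{-\Phi}$. For these terms, $\binom m{z+s}\ge e^{-\Phi|s|}\binom mz$. Compare the term $z$ of $W'(t)$ with the term $z+s$ of $W'(t+s)$. They have the same factor $W(t-z)$, so
$$W'(t+s)\ge\tfrac12e^{-(\Phi+B)|s|-\Lambda_2}\,W'(t).$$
This proves the claim.

Over the $\ell$ steps the slope stays $O(\ell B)$. Each step replaces $\Lambda_1$ by at most $A\log\Lambda_1+1$, where $A=O(2^\ell\ell B)$. In particular $m=n^{o(1)}$ at every step, so there are enough users. The initial additive term is at most $n$, so by Claim 2.5 the final one is at most $A^2=2^{O(\ell)}\log^2(2/\beta)$. The total error is at most $(\ell+1)\beta'=\beta$, and each user sends $O((k+\ell)\ell)=O(k\ell)$ messages. ∎
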